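# An Unconditional Memory–Redundancy Trade-off for Piecewise Stationary Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition Tree Weighting extends a base model to piecewise stationary data of length $n$, and multiplies both its memory and its redundancy by about $\log n$. This paper determines how far any sequential coder can lower these two factors, in the worst case over base models. For each $n$ and fixed $\varepsilon>0$ we construct a class of first-order Markov sources, over an alphabet of polynomial size, whose base model has $M=O(\log n)$ bits of state and pointwise redundancy $g=O(\log n)$. With a single change point, every deterministic coder with $(1-\varepsilon)(k+1)M$ bits has worst-case pointwise redundancy at least $(1-\varepsilon)Fg$, where $F$ is the least $f$ with $\binom{k+f+1}{f}>n$. The coder may know the class and use unlimited time. Conversely, $k$ stored copies of any base model achieve the factor $F$. At the memory of Partition Tree Weighting, the factor $\log n$ can therefore be lowered to about $0.2938\log n$, and no further. When each segment continues from the preceding symbol, randomized coders with polylogarithmic memory still lose a factor $\Omega(\log n/\log\log n)$ in expected redundancy.

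## 1 Introduction

A model built for stationary data can be made to cope with abrupt changes by running several copies of it, started at different times, and mixing their predictions. The method is general, but every copy occupies memory. When the base model is large, one would like to know whether this expense belongs to the method or to the problem.

Willems [2] starts a copy at every step and keeps them all. Live and Die Coding [3] and the pruning rule of Hazan and Seshadhri [4] keep logarithmically many, and pay the redundancy of the base model logarithmically many times per segment. György, Linder and Lugosi [5] interpolate between these extremes, and Lu and Hazan [6] use fewer copies at a larger cost in regret. Partition Tree Weighting (PTW), due to Veness, White, Bowling and György [1], organizes the copies in a binary tree and stores $\lceil\log n\rceil$ of them between symbols. If the base model has redundancy at most $g$, Theorem 1 of [1] bounds the redundancy of PTW by $(g+2)(\lceil\log n\rceil+1)$ per segment, for every class of bounded memory sources. All logarithms are to base 2.

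Existing lower bounds do not say whether these two logarithms are needed. Merhav's bound [7] places no limit on memory. The limitation proved in [6] concerns one recursive analysis of restarted copies. Memory bounds for universal prediction [8] and for expert advice [9, 10] concern a fixed comparator. Logarithmic space overheads are known to be necessary for some sliding window statistics [11], but there the algorithm must answer for a prescribed window, whereas a coder only has to compress. A coder designed for a particular class need not run copies at all. It might share statistics between starting times, keep short fingerprints, or look for changes with a cheap test.

In this paper we show that for some classes none of this helps. Define

$$F(n,k):=\min\Big\{f\ge 0:\binom{k+f+1}{f}>n\Big\}.$$

With $k$ stored copies, the redundancy of any base model need only be paid $F(n,k)$ times per segment (Theorem 1). Our main result, Theorem 2, gives a class of Markov sources on which no deterministic coder does appreciably better in the worst case, until it has nearly enough memory for $k+1$ copies. The proof makes no assumption about how the coder works and uses no complexity conjecture. Theorem 3 is a weaker bound that covers randomized coders and expected redundancy, for sources that continue from the preceding symbol at a change point.

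The binomial schedule in Theorem 1 is borrowed from the dynamization of data structures by Bentley and Saxe [12], and also appears in Griewank's checkpointing [13]. The use of extractors against bounded memory goes back to Nisan and Zuckerman [14], and is standard in lower bounds for learning [15]. Our contribution is a class of sources that forces the binomial trade-off on arbitrary coders while remaining easy for a base model started at any time.

## 2 Background

We fix a horizon $n\ge2$ and a finite alphabet $\mathcal X$, and write $x_{a:b}$ for $x_a\dots x_b$.

**Coders.** A coder with $S$ bits has at most $2^S$ states and a fixed initial state $\sigma_1$. At time $t$ it predicts with a distribution $q_t(\cdot\mid\sigma_t)$, reads $x_t$, and moves to $\sigma_{t+1}=\phi_t(\sigma_t,x_t)$. It assigns the probability $Q(x_{1:n})=\prod_t q_t(x_t\mid\sigma_t)$. The maps $q_t$ and $\phi_t$ are arbitrary, and only the state counts as memory. A base model $\rho$ is a coder in this sense. Coders are deterministic except in Theorem 3.

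**Piecewise Stationary Sources.** A bounded memory source $\nu$ gives the probability of the next symbol as a function of a context $\xi$, consisting of a fixed number of preceding symbols. Given a partition $\mathcal P$ of $\{1,\dots,n\}$ into segments and a source $\nu_a$ for each segment $(a,b)$, put

$$\mu(x_{1:n}):=\prod_{(a,b)\in\mathcal P}\nu_a(x_{a:b}\mid\xi_a).$$

Under the *restarting* convention, each factor is averaged over a context $\xi_a$ drawn from a stationary distribution of $\nu_a$. Under the *switching* convention, $\xi_a$ consists of the preceding symbols, with a fixed context at time 1. These correspond to the definition in Section 2 of [1] and to the tracking application of that paper.

**Redundancy.** The pointwise redundancy of $Q$ against $\mu$ is $\log\mu(x_{1:n})-\log Q(x_{1:n})$. For a base model we write

$$g(\nu):=\max\big\{\log\nu(x_{1:\ell}\mid\xi)-\log\rho(x_{1:\ell})\big\},$$

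where the maximum ranges over all contexts, all $\ell\le n$, and all strings with $\nu(x_{1:\ell}\mid\xi)>0$. Note that $g(\nu)\ge0$.

## 3 The Memory–Redundancy Trade-off

Both bounds come from one family of trees. We first use it to schedule copies of a base model, and then to hide information from a coder.

### 3.1 Binomial Partition Trees

**Definition 1.** For $k\ge0$, the ordered tree $T(k,0)$ is a single node. For $f\ge1$, the root of $T(k,f)$ has the subtrees $T(k,f-1),T(k-1,f-1),\dots,T(0,f-1)$, from left to right.

Every leaf has depth $f$, and by induction the number of nodes is $N(k,f)=\binom{k+f+1}{f}$. Thus $N(k,F-1)\le n<N(k,F)$ for $F=F(n,k)$.

We identify nodes with times by numbering them in post-order, so each subtree occupies an interval that ends at its root. Let $p(v)$ be the parent of $v$. For example, in $T(1,2)$ we have $p(1)=p(2)=3$, $p(4)=5$ and $p(3)=p(5)=6$. A non-root node $v$ is *pending at $t$* if $v<t\le p(v)$.

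**Lemma 1.** *In $T(k,f)$ the following hold.*

*(a) For every $t$, at most $k$ nodes satisfy $v<t<p(v)$.*

*(b) Suppose some non-root nodes are marked, and at most $k$ marked nodes are pending at any time. Then there is a leaf-to-root path with no marked node.*

*Proof.* We have $v<t<p(v)$ exactly when $v$ is a left sibling of $t$ or of an ancestor of $t$. Descending to a child with $j$ left siblings lowers the first parameter by $j$. So if the subtree at $t$ is a copy of $T(k',f')$, there are exactly $k-k'$ such nodes. This proves (a).

For (b), descend from the root, always to the leftmost unmarked child. Suppose this stops at an internal node $t$ with first parameter $k'$. The $k-k'$ nodes above are then marked, as are the $k'+1$ children of $t$. All $k+1$ are pending at $t$, a contradiction. ∎

### 3.2 Algorithm

The following coder combines the tree $T(k,F(n,k))$ with weight sharing in the style of [3, 5, 16]. The times $1,\dots,n$ are all non-root nodes. Copy $v$ of the base model starts at time $v$ and is discarded just before time $p(v)$. The live copies at time $t$ form the set $L_t=\{v:v\le t<p(v)\}$.

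**Algorithm 1.** Set $w_1(1)=n^2$. At each time $t$:

1. Predict with the mixture of the copies in $L_t$, with weights proportional to $w_t(v)$.
2. After reading $x_t$, compute the posterior probability $\pi_t(v)$ of each copy.
3. For $v\in L_{t+1}$, let $\pi'_t(v)=\pi_t(v)$ if $v\le t$. Let $\pi'_t(t+1)$ be the total posterior probability of the children of $t+1$.
4. Set $w_{t+1}(v)=1+\lfloor(n^2-n)\pi'_t(v)\rfloor$ for $v\in L_{t+1}$.

**Theorem 1.** *For every $k\ge0$ and every base model with $M$ bits, Algorithm 1 uses at most $kM+2(k+1)\log n$ bits. Under either convention, its pointwise redundancy is at most*

$$2+\sum_{(a,b)\in\mathcal P}\big(F(n,k)\,g(\nu_a)+2\log n\big).$$

*Proof.* Since $|L_t|\le n$, the weights are positive integers with sum at most $n^2$. By Lemma 1(a), the coder carries at most $k$ base states and $k+1$ weights between symbols.

Cut a segment $(a,b)$ at the times $p(a),p(p(a)),\dots$. This gives at most $F(n,k)$ pieces, each predicted by a copy that starts with it. Let $v_t$ be the copy responsible for time $t$, and $r_t$ the probability it gives to $x_t$. Then

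$$w_a(v_a)\ge1,\qquad \pi_t(v_t)\ge\frac{w_t(v_t)}{n^2}\cdot\frac{r_t}{Q(x_t\mid x_{<t})},\qquad \frac{w_{t+1}(v_{t+1})}{n^2}\ge\Big(1-\frac1n\Big)\pi_t(v_t).$$

As $\pi_b(v_b)\le1$, it follows that

$$Q(x_{a:b}\mid x_{<a})\ge n^{-2}(1-1/n)^{b-a}\prod_{t=a}^b r_t .$$

Applying the definition of $g(\nu_a)$ to each piece gives $\prod_t r_t\ge2^{-F(n,k)g(\nu_a)}\nu_a(x_{a:b}\mid\xi)$ for every context $\xi$, and hence also for an average over contexts. Multiply over the segments and use $(1-1/n)^{n-1}\ge1/e$. ∎

### 3.3 Model Class

We now build the hard class. Fix $\varepsilon\in(0,1)$ and set

$$s=\lceil8/\varepsilon\rceil,\quad \delta=4\lceil\log(ns^2)\rceil,\quad \gamma=s\delta,\quad \alpha=s^2\delta,\quad \kappa=2\gamma+\delta,\quad D=2^\delta,\quad \eta=\frac1{ns}.$$

Then $s\ge9$ and $\delta\ge4\log n+16$. Also $D\ge n^2s^4\delta$, because $2^{\delta/2}$ is at least $n^2s^4$ and at least $\delta$. The memory and the redundancy of the base model will be

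$$M:=(s^2+3s+1)\delta,\qquad g:=(s+4)\delta .$$

Both are $\Theta(\log n)$ for fixed $\varepsilon$. Since $\varepsilon\ge8/s$,

$$(1-\varepsilon)M\le\alpha-\kappa-2\delta,\qquad(1-\varepsilon)g\le(s-4)\delta.\tag{1}$$

Let $Y$ be a set of $2^\alpha$ *payloads* and $Z$ a set of $2^{\gamma+\delta}$ *keys*. Each payload will name a short list of keys. The next lemma is a routine probabilistic construction of an extractor, and is proved in Appendix A.

**Lemma 2.** *There are lists $\Lambda(y)\subseteq Z$, for $y\in Y$, with these properties.*

*(i) Every list has $D$ elements, and $Y_z:=\{y:z\in\Lambda(y)\}$ has $2^{\alpha-\gamma}$ elements for every key $z$.*

*(ii) If $y\ne y'$, then $|\Lambda(y)\cap\Lambda(y')|<3s$.*

*(iii) For every $W\subseteq Z$, fewer than $2^\kappa$ payloads satisfy $|\Lambda(y)\cap W|/D>|W|/|Z|+\eta$. We call these payloads exceptional for $W$.*

If $B\subseteq Y$ has at least $2^\kappa$ elements, then (iii) with $W=\bigcup_{y\in B}\Lambda(y)$ gives $|W|\ge(1-\eta)|Z|$. Since $n\eta<1$, we obtain:

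*(iv) Given at most $n$ subsets of $Y$, each of size at least $2^\kappa$, there is a key $z$ such that $Y_z$ meets all of them.*

For $k\ge0$ and $1\le m\le n$, let $\mathcal F(k,m)$ be the forest of $m$ copies of $T(k,f-1)$, where $f=F(\lfloor n/m\rfloor,k)$, laid out consecutively from time 1. Its nodes lie in $\{1,\dots,n\}$. For $k\ge n-1$ the trees are single nodes, so there are at most $n^2$ distinct forests. We write $A(i)$ for the set consisting of node $i$ and its ancestors.

A symbol has three parts: a *label* naming a forest, a *clock* in $\{1,\dots,2n\}$, and a payload.

**Definition 2.** For each forest, the class $\mathcal G$ contains the following first-order Markov sources, all of which emit the label of that forest.

- There is a *keyed source* $\nu_{i,z}$ for each leaf $i$ and key $z$. If the previous clock is $c$, the new clock is $c+1$ when $i\le c<2n$, and is $i$ otherwise. The payload is uniform on $Y_z$ if the new clock lies in $A(i)$, and uniform on $Y$ otherwise.
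- There is one *blank source*. Its clock follows the same rule with $i=1$, and its payloads are always uniform on $Y$.

In the stationary distribution the clock is uniform on $\{i,\dots,2n\}$. Under the switching convention we take the initial context to have clock $2n$. For fixed $\varepsilon$, both $|\mathcal X|$ and $|\mathcal G|$ are polynomial in $n$.

### 3.4 Coding Distribution

The source $\nu_{i,z}$ never emits a clock below $i$. A model that has seen the clock $c$ can therefore ignore every leaf after $c$, and the remaining leaves can only affect the payloads on one path. This makes the stationary problem easy.

**Lemma 3.** *There is a base model $\rho$ with $M$ bits such that $g(\nu)\le g$ for every $\nu\in\mathcal G$, and $g(\nu)\le\delta$ if $\nu$ is blank.*

*Proof.* The model codes the first label uniformly and predicts that it repeats. It codes the first clock, and any clock that follows $2n$, uniformly. Otherwise it predicts that the clock increases by one.

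Let $c_0$ be the first clock it sees that is at most $n$. Call a payload a *path payload* if $c_0$ is a node and the clock lies in $A(c_0)$. All other payloads are coded uniformly, and so is the first path payload.

The path payloads are divided into *runs*. A payload $y$ that opens a run sets $V:=\Lambda(y)$. A later path payload $y$ continues the run if $V\cap\Lambda(y)\neq\emptyset$, in which case $V$ is replaced by this intersection. Otherwise it opens a new run. The next path payload is predicted by

$$(1-\beta)\,\mathrm{Unif}(Y)+\frac{\beta}{|V|}\sum_{z\in V}\mathrm{Unif}(Y_z),$$

where $\beta=1/n$ if the current run has one payload, and $\beta=1-1/n$ if it has more.

*Memory.* The label, the last clock, $c_0$ and the case determining $\beta$ take at most $4\log n+5\le\delta$ bits. The first payload $y$ of the run takes $\alpha$ bits. By (ii), $V$ is either all of $\Lambda(y)$ or a subset with fewer than $3s$ elements, so it takes $3s\delta$ bits. The total is at most $M$.

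*Labels and clocks.* Take a string of length at most $n$ that has positive probability under a source in $\mathcal G$, from any context. After $c_0$ the clock increases by one at each step and does not reach $2n$. Hence at most two clocks are coded uniformly, and labels and clocks cost at most $4\log n+2$ bits.

*Payloads.* Measure probabilities relative to the uniform value $2^{-\alpha}$. A path payload $y$ after the first receives the ratio

$$1-\beta+\beta\,2^\gamma\,|V\cap\Lambda(y)|/|V| .$$

To a run of length $j$, charge the ratios of its last $j-1$ payloads and of the payload that opens the next run, if there is one. The product is at least

$$(1-1/n)^j\max\big\{1,\;2^{\gamma(j-1)}/(n^2D)\big\}.\tag{2}$$

For $j=1$ this is immediate. For $j\ge2$, the fractions $|V\cap\Lambda(y)|/|V|$ telescope to at least $1/D$, and the second payload and the next opening payload each contribute a factor of at least $1/n$. The second term of the maximum is then the larger, because $2^\gamma\ge n^2D$.

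By (2), the product of all ratios is at least $(1-1/n)^n\ge1/4$. Thus the redundancy against a blank source is at most $4\log n+4\le\delta$.

Now let the source be $\nu_{i,z}$, and suppose $h\ge1$ of the clocks in the string lie in $A(i)$. If $v$ is one of them, then $i\le c_0\le v$. The subtree of $v$ is an interval containing $i$ and $v$, so it contains $c_0$, and $v\in A(c_0)$. Since $A(i)$ is closed under taking parents, these $h$ clocks carry the last $h$ path payloads.

All of these payloads lie in $Y_z$. A run opened by one of them keeps $z$ in $V$ and never ends. So at most one of them opens a run, and all belong to the last two runs. By (2), the product of all ratios is at least $2^{\gamma(h-1)}/(4n^4D^2)$, whereas the source has ratio $2^{\gamma h}$. The redundancy is at most $\gamma+2\delta+8\log n+4\le g$. The case $h=0$ is the same as for a blank source. ∎

### 3.5 Theoretical Properties

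We turn to an arbitrary coder with $S$ bits. Fix a label and present the clock $t$ at time $t$, so that the coder is driven by payloads alone. The *cost* of a stretch of payloads is the negative logarithm of the probability the coder gives to the corresponding symbols.

Fix a block of times $t_0,\dots,r$ within the horizon, and fix the payloads before $t_0$. Let $y=y_{t_0:r-1}$ and $t_0\le v<t\le r$. Suppose that $y_{v:t-1}$ takes the coder from $\sigma_v$ to $\sigma_t$, at a cost with integer part $l$. Define $B_{v,t}(y)$ to be the set of first payloads of all strings that, over the same times, take the coder from $\sigma_v$ to $\sigma_t$ at cost at least $l$. We say that $v$ is *remembered at $t$* if $|B_{v,t}(y)|<2^\kappa$.

If $v$ is not remembered, many payloads can be put in its place without affecting the later behavior of the coder. The next lemma limits how many times can be remembered at once.

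**Lemma 4.** *Suppose that $S\le(k+1)(\alpha-\kappa-2\delta)$, and that every string of $n$ payloads costs at most $2n\alpha$. Then some $y_{t_0:r-1}$ costs at least $(r-t_0)\alpha-2$ and has, for every $t$, at most $k$ times remembered at $t$.*

*Proof.* Draw $y$ uniformly. Fix a time $t$, a state $\sigma$, times $v_1<\dots<v_{k+1}<t$, and integers $l_1,\dots,l_{k+1}$. Consider the event that $\sigma_t=\sigma$, that each $y_{v_j:t-1}$ has a cost with integer part $l_j$, and that each $v_j$ is remembered at $t$.

On this event $y_{v_j}\in B_{v_j,t}(y)$. This set has fewer than $2^\kappa$ elements, and is determined by the fixed data and the payloads before $v_j$. Revealing the payloads in order shows that the event has probability at most $2^{-(k+1)(\alpha-\kappa)}$.

There are at most $n\le D/2$ choices of $t$, at most $2^S$ choices of $\sigma$, and at most $3n^2\alpha\le D$ choices of each pair $(v_j,l_j)$. So the probability that $k+1$ times are ever remembered together is at most

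$$\tfrac12\,2^{S+\delta-(k+1)(\alpha-\kappa-\delta)}\le\tfrac12 .$$

The coder's probabilities for the strings $y$ sum to at most one. By Markov's inequality, the cost is below $(r-t_0)\alpha-2$ with probability at most $1/4$. Some $y$ avoids both events. ∎

**Theorem 2.** *Let $\mathcal G$, $M$ and $g$ be as above, and let $k\ge0$ and $1\le m\le n$. Under either convention, for every coder $Q$ with at most $(1-\varepsilon)(k+1)M$ bits there are a piecewise stationary source $\mu$ and a string $x_{1:n}$ such that*

$$\log\mu(x_{1:n})-\log Q(x_{1:n})\ \ge\ (1-\varepsilon)\,m\,F(\lfloor n/m\rfloor,k)\,g .$$

*The source has at most $m+1$ segments, all from $\mathcal G$, and at most $m$ of them are keyed.*

*Proof.* Use the label $\mathcal F(k,m)$. Put $f=F(\lfloor n/m\rfloor,k)$ and $N=N(k,f-1)$, so that $mf\le mN\le n$. If some payload string costs more than $2n\alpha$, its redundancy against the blank source exceeds $n\alpha-\log(2n)\ge mf\gamma$, and we are done. Otherwise Lemma 4 applies, by (1).

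We choose the payloads one tree at a time. Let the current tree occupy $t_0,\dots,r$, and take $y$ from Lemma 4. Mark a non-root node $v$ if it is remembered at every $t$ with $v<t\le p(v)$. At most $k$ marked nodes are pending at any time, so Lemma 1(b) gives an unmarked leaf-to-root path $v_1<\dots<v_f=r$.

For $j<f$, choose $t_j$ with $v_j<t_j\le v_{j+1}$ such that $B_j:=B_{v_j,t_j}(y)$ has at least $2^\kappa$ elements. Let $B_f$ be the set of payloads that cost at least $\alpha-1$ at time $r$ in state $\sigma_r$. It contains at least half of $Y$. By (iv), some $Y_z$ meets all of $B_1,\dots,B_f$.

For each $j<f$, replace $y_{v_j:t_j-1}$ by a string from the definition of $B_j$ whose first payload lies in $Y_z$. These windows are disjoint, and each replacement preserves the states at both ends of its window. It therefore lowers the cost of that window by less than one bit and changes no other cost. At time $r$, append a payload from $B_f\cap Y_z$. The block now costs at least $N\alpha-f-2$, and all its payloads on $A(v_1)$ lie in $Y_z$.

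After the last tree, always choose the least likely payload, which costs at least $\alpha$. The resulting string satisfies

$$-\log Q(x_{1:n})\ge n\alpha-m(f+2).$$

Let $i_j$ and $z_j$ be the leaf and key chosen in tree $j$. Let $\mu$ be blank before time $i_1$, and change to $\nu_{i_j,z_j}$ at time $i_j$. Each of the $mf$ payloads on the chosen paths has probability $2^{\gamma-\alpha}$, and every other payload has probability $2^{-\alpha}$. The clocks have probability one under the switching convention, and cost at most $\log(2n)$ bits per segment under the restarting convention. The redundancy is therefore at least

$$mf\gamma-m(f+2)-(m+1)\log(2n)\ \ge\ mf(\gamma-\delta)\ \ge\ (1-\varepsilon)mfg .\qquad∎$$

## 4 Applications

We now compare the two bounds in several settings.

**A Single Change Point.** Theorems 1 and 2 involve the same integer $F(n,k)$, so they determine the minimax redundancy to any relative accuracy.

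**Corollary 1.** *Let $\varepsilon\le1/(2k+2)$. Consider the sources with at most two segments from $\mathcal G$, of which at most one is keyed. Among coders with $(k+\frac12)M$ bits, the least worst-case pointwise redundancy lies between $(1-\varepsilon)F(n,k)g$ and $(1+\varepsilon)F(n,k)g$.*

*Proof.* The lower bound is Theorem 2 with $m=1$. Algorithm 1 fits in the memory because $M\ge4s^2\log n\ge4(k+1)\log n$. By Lemma 3, its redundancy is at most $F(n,k)(g+\delta)+4\log n+2\le F(n,k)(g+2\delta)$, and $2\delta\le\varepsilon g$. ∎

**Partition Tree Weighting.** For $c_1,c_2>0$, let

$$\Phi(c_1,c_2):=(c_1+c_2)\log(c_1+c_2)-c_1\log c_1-c_2\log c_2 .$$

**Corollary 2.** *Fix $c_1$ and $c_2$, and let $n$ be sufficiently large.*

*(a) If $\Phi(c_1,c_2)>1$, then Algorithm 1 with $\lfloor c_1\log n\rfloor$ stored copies pays the redundancy of any base model at most $c_2\log n$ times per segment.*

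*(b) If $\Phi(c_1,c_2)<1$, then for a suitable fixed $\varepsilon$, every coder with $c_1M\log n$ bits has pointwise redundancy greater than $c_2|\mathcal P|\,g\log n$ on some string, against some source with segments from $\mathcal G$.*

*Proof.* If $k\sim c_1\log n$ and $f\sim c_2\log n$, Stirling's formula gives $\log N(k,f)=(\Phi(c_1,c_2)+o(1))\log n$. This proves (a).

For (b), choose constants $\varepsilon$ and $m$ such that $c_1'=c_1/(1-\varepsilon)$ and $c_2'=c_2(1+1/m)/(1-\varepsilon)$ satisfy $\Phi(c_1',c_2')<1$. With $k=\lceil c_1'\log n\rceil$, we have $F(\lfloor n/m\rfloor,k)>c_2'\log n$ for large $n$. Now apply Theorem 2. ∎

The guarantee of PTW corresponds to the point $(1,1)$. The frontier $\Phi=1$ passes through $(1,c^*)$, $(\frac12,\frac12)$ and $(c^*,1)$, where $c^*\approx0.2938$. Thus either overhead of PTW can be divided by about $3.40$, or both can be halved, and no coder improves further on these for all base models. Away from this regime the following simpler bounds are convenient.

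**Corollary 3.** *Take $\varepsilon=1/2$. If a coder with $S$ bits has pointwise redundancy at most $R$ against all sources with at most two segments from $\mathcal G$, then*

$$(S+M)\,R\ge\frac{Mg\,(\ln n)^2}{16}\qquad\text{and}\qquad R\ge\frac{g\log n}{2\log(2S/M+2)} .$$

*Proof.* Let $k=\lfloor2S/M\rfloor$ and $f=F(n,k)$. Theorem 2 gives $f\le2R/g$. For the first bound, use

$$n<\binom{k+f+1}{f}=\sum_j\binom{k+1}{j}\binom fj\le\sum_j\frac{((k+1)f)^j}{(j!)^2}\le e^{2\sqrt{(k+1)f}}.$$

For the second, use $\binom{k+f+1}{f}\le(k+2)^f$. ∎

On this class, redundancy $O(\log n)$ per segment is attainable by Theorem 1, but it requires $n^{\Omega(1)}$ bits of memory. Without change points, $O(\log n)$ bits suffice.

**Binary Sources.** A large alphabet is not essential. Take $\varepsilon=1/2$, write a symbol as bits $b_1b_2\dots b_j$, and emit the block $110\,b_10\,b_20\dots b_j0$, of length $\lambda=O(\log n)$. The pattern $11$ occurs only at the start of a block. Started at a uniformly random position in a block, each source in $\mathcal G$ therefore becomes a stationary binary Markov source of order at most $2\lambda$.

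A base model can code bits uniformly until the first complete block ends, and then run $\rho$ while buffering the current block. It has $M+O(\lambda)$ bits. Its redundancy is at most $g+2\lambda$ on strings of length up to $n\lambda$, from every context that the source can produce.

Conversely, a binary coder yields a coder over $\mathcal X$ with the same memory and no smaller probabilities. Under the restarting convention, aligning a segment with a block costs only $\log\lambda$ bits. Corollary 3 then gives $(S+\log n)R=\Omega(\log^4n)$ for binary Markov sources of order $O(\log n)$, although the base model has memory and redundancy $O(\log n)$.

**Tracking.** The string in Theorem 2 is tailored to a deterministic coder. Under the switching convention, a loss remains even when the data are sampled from the source. A *randomized* coder may let $q_t$ and $\phi_t$ depend on a seed $\omega$ that is independent of the data and does not count as memory.

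**Theorem 3.** *Let $K\ge1$ be an integer. For every randomized coder with at most $KM$ bits, there is a switching source $\mu$ with at most two segments from $\mathcal G$ such that*

$$\mathbb E_{\omega,\;x\sim\mu}\big[\log\mu(x_{1:n})-\log Q(x_{1:n})\big]\ \ge\ (1-\varepsilon)\,g\left\lfloor\frac{\log n}{\log(52K/\varepsilon)}\right\rfloor .$$

The proof is in Appendix A. For fixed $\varepsilon$, polylogarithmic memory thus costs a factor $\Omega(\log n/\log\log n)$. Since $N(K,f)\ge(K/f)^f$, Theorem 1 matches this order when $K=\log^cn$ for a constant $c>1$.

## 5 Extensions and Future Work

The lower bounds are worst-case statements over classes of sources. Our class depends on the horizon, its sources are periodic, and its lists come from a probabilistic argument. In particular, we prove nothing about Bernoulli sources with the KT estimator. The clock is what lets the base model follow a single path, and it would be interesting to know which parts of the trade-off survive for memoryless sources.

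The exact frontier is established for deterministic coders and pointwise redundancy. With memory $M\log n$, Theorems 1 and 3 leave a gap of order $\log\log n$ in the expected redundancy. Theorem 3 also says nothing about the restarting convention.

## 6 Conclusion

We have constructed a class of Markov sources on which no deterministic coder appreciably improves, in worst-case redundancy, on running restarted copies of the base model according to a binomial schedule. The two logarithmic overheads of Partition Tree Weighting are therefore inherent in a guarantee that covers every base model. With one of them held fixed, the other can be lowered by a factor of about $3.40$ and no more.

## Appendix A. Supplementary Proofs

*Proof of Lemma 2.* Draw $2^{\alpha-\gamma}$ independent, uniformly random ordered partitions of $Z$ into $2^\gamma$ cells of size $D$. Index the $2^\alpha$ cells by $Y$, and let them be the lists. Property (i) always holds.

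Distinct cells of one partition are disjoint. Cells of different partitions share $3s$ keys with probability at most

$$\binom D{3s}(D/|Z|)^{3s}\le2^{-3s(s-1)\delta}.$$

There are at most $2^{2s^2\delta}$ pairs, so (ii) fails with probability at most $2^{-(s^2-3s)\delta}<1/2$.

Fix $W\subseteq Z$. Hoeffding's inequality for sampling without replacement [17] states that a uniformly random $D$-subset of $Z$ has more than $(|W|/|Z|+\eta)D$ elements in $W$ with probability at most $e^{-2\eta^2D}$. This is at most $2^{-2\alpha}$, since $\eta^2D\ge\alpha$. A given partition therefore has an exceptional cell with probability at most $2^{\gamma-2\alpha}$. By independence, at least $|Z|$ partitions have one with probability at most

$$\big(2^{\alpha-\gamma}\,2^{\gamma-2\alpha}\big)^{|Z|}=2^{-\alpha|Z|}.$$

After a union bound over the $2^{|Z|}$ sets $W$, this is still below $1/2$. Outside this event, every $W$ has fewer than $|Z|2^\gamma=2^\kappa$ exceptional payloads. Hence (ii) and (iii) hold together with positive probability. ∎

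*Proof of Theorem 3.* Let $f=\lfloor\log n/\log(52K/\varepsilon)\rfloor$. Expected redundancy is nonnegative, so assume $f\ge1$. Put $k+1=2sKf$. As $s\le9/\varepsilon$,

$$N(k,f-1)\le\binom{(2sK+1)f}{f}\le\big(e(2sK+1)\big)^f\le n .$$

Hence a leaf-to-root path in $\mathcal F(k,1)$ has at least $f$ nodes. We use this label throughout.

*Choosing a path.* In the *blank experiment*, the clock at time $t$ is $t$, the payloads are independent and uniform, and $z$ is an independent uniform key. For a non-root node $v$, define in this experiment

$$\iota_v:=I(y_v;\sigma_{p(v)}\mid\omega,y_{<v}).$$

If $v$ is pending at $t$, then $\sigma_{p(v)}$ is a function of $\omega$, $\sigma_t$ and payloads independent of $(\omega,y_{<t})$. By data processing and the chain rule,

$$\sum_{v\text{ pending at }t}\iota_v\le\sum_{v<t}I(y_v;\sigma_t\mid\omega,y_{<v})=I(y_{<t};\sigma_t\mid\omega)\le KM .$$

Mark $v$ if $\iota_v>M/(2sf)$. At most $k$ marked nodes are pending at any time. Let $v_1<\dots<v_f$ be the first $f$ nodes of the path given by Lemma 1(b). Let $\mu_z$ be blank before $v_1$ and equal to $\nu_{v_1,z}$ from then on. In the *keyed experiment*, $z$ is uniform and the data are drawn from $\mu_z$.

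*The coder does not learn the key.* Let $\Delta_j$ be the total variation distance between the laws of $(z,\omega,\sigma_{v_j})$ in the two experiments. Then $\Delta_1=0$.

For $j<f$, consider the hybrid experiment in which $y_{v_j}$ is uniform on $Y_z$ and all other payloads are uniform on $Y$. It agrees with the blank experiment before $v_j$. It has the same transition from $(z,\omega,\sigma_{v_j})$ to $(z,\omega,\sigma_{v_{j+1}})$ as the keyed experiment. Thus $\Delta_{j+1}\le\Delta_j+e_j$, where $e_j$ is the distance between the hybrid and blank laws of $(z,U)$, with $U=(\omega,y_{<v_j},\sigma_{v_{j+1}})$.

By (i), the hybrid can be generated by drawing all payloads uniformly and then drawing $z$ uniformly from $\Lambda(y_{v_j})$. So $U$ has its blank law, and $I(y_{v_j};U)=\iota_{v_j}$. Let $W_U$ be the set of keys whose conditional probability given $U$ exceeds $1/|Z|$. Let $\theta$ be the probability that $y_{v_j}$ is exceptional for $W_U$. Then

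$$e_j=\mathbb E\left[\frac{|\Lambda(y_{v_j})\cap W_U|}{D}-\frac{|W_U|}{|Z|}\right]\le\eta+\theta .$$

By (iii), $H(y_{v_j}\mid U)\le1+\theta\kappa+(1-\theta)\alpha$, and so $\theta\le(\iota_{v_j}+1)/(\alpha-\kappa)$. We have $M\le2(\alpha-\kappa)$, $f\le\delta$ and $\alpha-\kappa\ge2s\delta$. Hence for every $j\le f$,

$$\Delta_j\le f\eta+\frac{M/(2s)+f}{\alpha-\kappa}\le\frac{5}{2s}.$$

*The resulting loss.* Let $P_j$ be the probability that the coder assigns at time $v_j$ to the symbols with the correct label and clock and a payload in $Y_z$. It is a function of $(z,\omega,\sigma_{v_j})$. In the blank experiment $\mathbb E P_j\le2^{-\gamma}$, so $P_j>2^{\delta-\gamma}$ with probability at most $1/D\le1/(2s)$. In the keyed experiment, therefore, $P_j\le2^{\delta-\gamma}$ with probability at least $1-3/s$.

The expected redundancy is the sum over $t$ of the expected Kullback–Leibler divergence from the conditional distribution of $\mu_z$ to $q_t(\cdot\mid\sigma_t)$. Every term is nonnegative, and by the log-sum inequality the divergence at time $v_j$ is at least $-\log P_j$. Averaged over $z$, the expected redundancy is thus at least

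$$f(1-3/s)(\gamma-\delta)\ge f(s-4)\delta\ge(1-\varepsilon)fg,$$

by (1). Some key attains at least this average. ∎
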